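\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Whittle Indexability of User Association in Dense mmWave Networks from One Linear Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Singh, Borkar and Kasbekar modeled user association in a dense millimeter wave (mmWave) network as a restless bandit with Bernoulli arrivals, Bernoulli departures and linear holding costs. Their main theorem is that this bandit is Whittle indexable under the average cost criterion. We give a short, self-contained proof of that theorem. Eliminating the value function from the dynamic programming equation of one base station leaves a three-term linear identity. The signs in this identity force a threshold policy, and solving it expresses the tax on rejection as an explicit increasing function of the threshold. This function is the Whittle index. The proof covers all arrival and departure probabilities in $(0,1)$, without the stability condition of the original. It needs no discounting, convexity or stationary distributions.
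\end{abstract}

\section{Introduction}
Millimeter wave (mmWave) links offer high data rates over short distances, so mmWave base stations (mBSs) are deployed densely. A new user is then within range of several of them, and the network has to pick one. A good choice weighs the speed of each mBS against the number of users that it is already serving.

Singh, Borkar and Kasbekar~\cite{SBK} cast this choice as a restless bandit problem and proposed sending each user to the mBS of least Whittle index~\cite{Whittle}. This rule makes sense only if the problem is \emph{indexable}: as a tax on refusing users is raised, the set of states in which an isolated mBS prefers to refuse them must shrink. Indexability is the main theorem of~\cite{SBK}. It is reached there through six lemmas, and the proofs of two of them are deferred to~\cite{BP}.

In this paper, we prove the same theorem by elementary algebra. We take as unknowns the amounts by which the two actions exceed the minimum in the dynamic programming equation. These amounts are non-negative, one of them vanishes in every state, and they obey a single linear identity, equation~\eqref{key} below. The threshold structure, the existence and uniqueness of the value function, and the index all follow from that identity. The model is exactly that of~\cite{SBK}, except that its stability assumption is dropped.

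We proceed as follows. Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:value} justifies the dynamic programming equation. Section~\ref{sec:threshold} derives the identity and the threshold structure, and Section~\ref{sec:index} proves indexability. Section~\ref{sec:compute} evaluates the index, and Section~\ref{sec:concl} gives our conclusions.

\section{Related Work}\label{sec:related}
Section~\ref{sub:assoc} describes the proof in~\cite{SBK} and its relatives, and Section~\ref{sub:queue} describes the approaches found in queueing theory. Section~\ref{sub:diff} compares them with ours.

\subsection{Indexability in User Association}\label{sub:assoc}
The proof in~\cite{SBK} adapts the analysis of processor sharing by Borkar and Pattathil~\cite{BP}. A Lyapunov function and a vanishing discount limit give the dynamic programming equation (Lemmas~1 and~2 there). The states and actions are then made continuous, and the value function is shown to be convex by induction on the horizon (Lemma~3). Rounding back gives a threshold policy, with a possibly suboptimal action allowed in one state. Finally, stochastic dominance and submodularity show that the best threshold is monotone in the tax (Lemmas~4--6). Nalavade, Kasbekar and Borkar~\cite{NKB} treat a model with batch arrivals and departures, again by way of stability, discounting, convexity and thresholds.

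\subsection{Admission Control of Queues}\label{sub:queue}
An isolated mBS is a discrete time version of the admission problem of Naor~\cite{Naor}. He obtained the best threshold for the M/M/1 queue by rounding the real root of a monotone equation; see also~\cite{Borgs}. Ni\~no-Mora~\cite{NM02} proved indexability for admission control of birth--death queues by verifying partial conservation laws and invoking a general polyhedral theory. Whittle indices for routing to parallel queues were derived there and by Argon \emph{et al.}~\cite{Argon}. Larra\~naga, Ayesta and Verloop~\cite{LAV} express the index of a birth--death bandit through stationary probabilities, once threshold optimality and further conditions have been checked. A survey is given in~\cite{NM23}. Recently, Chadaga and Modiano~\cite{CM} proved indexability for a different, partially observed, dispatching model by solving its Bellman equation in closed form.

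\subsection{Differences Between This Proof and Prior Proofs}\label{sub:diff}
The usual route first shows that some threshold policy is optimal and then compares threshold policies with one another. The route through conservation laws avoids the first step, but needs marginal work and cost measures for a family of policies, together with a general indexability theorem. We evaluate no family of policies and invoke no general theorem. Threshold optimality comes from the signs in~\eqref{key}, and monotonicity in the tax comes from its solution at the empty state.

Several ingredients are not ours. Working directly with the first differences of the average cost value function is the method of George and Harrison~\cite{GH}, extended to admission control by Adusumilli and Hasenbein~\cite{AH}. These are the closest works in technique. What we call the excess of an action is commonly called its discrepancy or reduced cost, and Lemma~\ref{lem:verify} is the standard telescoping verification argument. The real-valued threshold goes back to~\cite{Naor}, and our index is a discrete time counterpart of the formulas in~\cite{Naor,NM02}. Our contribution is the reduction of the whole proof to~\eqref{key}, which we have not seen elsewhere.

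\section{Model, Problem Formulation, and Background}\label{sec:model}
\subsection{Model and Problem Formulation}
There are $K$ mBSs, and mBS $i$ holds $X^i_n\in S:=\{0,1,2,\ldots\}$ users at the start of slot $n$. From a given initial state, the queues evolve as
\[
X^i_{n+1}=\big(X^i_n+u^i_n\zeta_{n+1}-\gamma^i_{n+1}\big)^+,
\]
where $y^+=\max(y,0)$. The arrival indicators $\zeta_n$ and the potential departure indicators $\gamma^i_n$ are mutually independent Bernoulli variables with means $p\in(0,1)$ and $r_i\in(0,1)$. The action $u^i_n$ is $1$ if mBS $i$ admits in slot $n$ and $0$ if it rejects. A policy is \emph{admissible} if, given the past, its actions in slot $n$ are independent of all $\zeta_m$ and $\gamma^i_m$ with $m>n$.

Each user at mBS $i$ costs $C_i>0$ per slot. The association problem is to minimize the long-run expected average of $\sum_i C_iX^i_n$ over admissible policies that satisfy $\sum_i u^i_n=1$ for all $n$. In~\cite{SBK} it is also assumed that $p/(1-p)<\min_i r_i$. We do not assume this.

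\subsection{Background on Whittle Index}
Whittle's relaxation~\cite{Whittle} imposes the constraint only on average and attaches to it a multiplier $\lambda\in\R$, called the \emph{tax}. The mBSs then decouple. Omitting the index $i$, each one minimizes
\begin{equation}\label{cost}
\limsup_{N\to\infty}\frac{J_N}{N},\quad
J_N:=\Ex\sum_{n=0}^{N-1}\big[CX_n+(1-u_n)\lambda\big].
\end{equation}
Let $\D(\lambda)$ be the set of states in which rejecting is optimal. As in~\cite{SBK}, an action is called optimal in a state if it attains the minimum in the dynamic programming equation, which is~\eqref{dp} below.

The association problem is \emph{Whittle indexable} if, for every mBS, $\D(\lambda)$ decreases from $S$ to $\emptyset$ as $\lambda$ goes from $-\infty$ to $\infty$. The \emph{Whittle index} of a state is the tax at which both actions are optimal there.

\section{Optimal Policy and Value Function}\label{sec:value}
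Fix $\lambda$ and put
\[
a=p(1-r),\qquad b=(1-p)r,
\]
so that $a,b>0$ and $a-b=p-r$. An admitting mBS moves from $x$ to $x+1$ with probability $a$ and to $(x-1)^+$ with probability $b$. A rejecting mBS moves to $(x-1)^+$ with probability $r$. Otherwise the state does not change.

Given any $V:S\to\R$ and $\rho\in\R$, define the \emph{excess} of action $u$ in state $x$ by
\begin{align*}
e_u(x)={}&Cx+(1-u)\lambda-\rho\\
&+\Ex\,V\big((x+u\zeta-\gamma)^+\big)-V(x).
\end{align*}
Write $d(x)=V(x)-V((x-1)^+)$, and note that $d(0)=0$. Then
\begin{align}
e_0(x)&=Cx+\lambda-\rho-r\,d(x),\label{e0}\\
e_1(x)&=Cx-\rho+a\,d(x+1)-b\,d(x).\label{e1}
\end{align}
The dynamic programming equation, \cite[Eq.~(5)]{SBK}, reads
\begin{equation}\label{dp}
\min\{e_0(x),e_1(x)\}=0\qquad\text{for all }x\in S.
\end{equation}
By a \emph{solution} we mean a pair $(V,\rho)$ satisfying~\eqref{dp} with $V(0)=0$ and $V$ bounded below. Lemma~\ref{lem:solve} will show that there is exactly one. The optimal actions are thus those of zero excess, and the next lemma justifies this terminology.

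\begin{lemma}\label{lem:verify}
Let $(V,\rho)$ be a solution. From any initial state, the cost~\eqref{cost} is at least $\rho$ under every admissible policy. It equals $\rho$ if the policy uses only actions of zero excess.
\end{lemma}
\begin{proof}
All expectations below are finite, since $X_n\le X_0+n$. For any function $V$, the definition of the excess telescopes to
\begin{equation}\label{tele}
J_N=N\rho+V(X_0)-\Ex V(X_N)+\Ex\sum_{n=0}^{N-1}e_{u_n}(X_n).
\end{equation}
Our $V$ is bounded below, so a policy with zero excess has cost at most $\rho$.

For the lower bound, choose $M\in S$ with $CM\ge\rho+|\lambda|/p$. Let $\tilde e_u$ be the excesses of the bounded function $\tilde V(x)=V(\min\{x,M\})$, with the same $\rho$. Then $\tilde e_0(x)$ equals $e_0(x)$ for $x\le M$ and $Cx+\lambda-\rho$ for $x>M$, so $\tilde e_0\ge0$. Likewise $\tilde e_1(x)=e_1(x)\ge0$ for $x<M$. For $x\ge M$ we have $\tilde V(x+1)=\tilde V(x)$, so \eqref{e0} and~\eqref{e1} give
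\[
\tilde e_1(x)=(1-p)\tilde e_0(x)+p(Cx-\rho)-(1-p)\lambda\ge0.
\]
Applying~\eqref{tele} to $\tilde V$ yields $J_N\ge N\rho-2\max|\tilde V|$.
\end{proof}

\section{Threshold Nature of Optimal Policy}\label{sec:threshold}
By \eqref{e0} and~\eqref{e1}, the terms involving $d$ cancel in the combination $r\,e_1(x)+a\,e_0(x+1)-b\,e_0(x)$. What remains is
\[
(r+a-b)(Cx-\rho)+aC+(a-b)\lambda .
\]
Since $a-b=p-r$, every pair $(V,\rho)$ satisfies
\begin{equation}\label{key}
\boxed{\,r\,e_1(x)+a\,e_0(x+1)-b\,e_0(x)=pC\,(x-z)\,}
\end{equation}
for all $x\in S$, where the real number $z$ is defined by
\begin{equation}\label{z}
pCz=p\rho+(r-p)\lambda-aC.
\end{equation}
We now show that $z$ is the threshold.

\begin{lemma}\label{lem:threshold}
For any solution, $e_0(x)=0$ if and only if $x\ge z$, and $e_1(x)=0$ if and only if $x\le z$.
\end{lemma}
\begin{proof}
Let $x<z$. The right side of~\eqref{key} is negative and all excesses are non-negative. Hence $e_0(x)>0$, and so $e_1(x)=0$.

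Now let $x\ge z$, and suppose that $e_0(x)>0$. Then $e_1(x)=0$, and~\eqref{key} gives
\[
a\,e_0(x+1)>pC(x-z)\ge0.
\]
The same reasoning therefore applies at $x+1$. By induction, $e_0(y+1)>C(y-z)/(1-r)$ for every $y\ge x$. By~\eqref{e0},
\[
r\,d(y+1)<C(y+1)+\lambda-\rho-\frac{C(y-z)}{1-r},
\]
and the right side tends to $-\infty$ as $y\to\infty$. This is impossible, because $V$ is bounded below. Thus $e_0(x)=0$ for all $x\ge z$. For these $x$, \eqref{key} reduces to $r\,e_1(x)=pC(x-z)$, which vanishes exactly when $x=z$.
\end{proof}

\section{Whittle Indexability}\label{sec:index}
It remains to find how $z$ depends on $\lambda$. For $y\in\R$, let
\begin{align}
\phi(y)&=\frac{pC}{b}\sum_{k\ge0}\Big(\frac ab\Big)^{k}(y-k)^+,\label{phi}\\
W(y)&=\frac{pCy+aC+p\,\phi(y)}{r}.\label{W}
\end{align}
On a bounded interval only finitely many terms of the sum are non-zero. So $\phi$ is continuous, non-decreasing, and zero for $y\le0$. Consequently $W$ is a strictly increasing bijection of $\R$ onto $\R$. Separating the term $k=0$ gives
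\begin{equation}\label{rec}
b\,\phi(y)=pC\,y^++a\,\phi(y-1).
\end{equation}

\begin{lemma}\label{lem:solve}
For every $\lambda\in\R$ there is exactly one solution, and its threshold is $z=W^{-1}(\lambda)$.
\end{lemma}
\begin{proof}
Equation~\eqref{z} can be written as $r\lambda=pCz+aC+p(\lambda-\rho)$. Whenever it holds, comparison with~\eqref{W} shows that
\begin{equation}\label{bdry}
\lambda=W(z)\quad\Longleftrightarrow\quad\lambda-\rho=\phi(z).
\end{equation}

\emph{Uniqueness.} Take any solution. By Lemma~\ref{lem:threshold} and~\eqref{key}, $e_0(x)=0$ for $x\ge z$, and
\[
b\,e_0(x)=pC(z-x)+a\,e_0(x+1)\qquad\text{for }x<z.
\]
By~\eqref{rec} and downward induction, $e_0(x)=\phi(z-x)$ for all $x\in S$. At $x=0$, \eqref{e0} gives $\lambda-\rho=\phi(z)$, so $\lambda=W(z)$ by~\eqref{bdry}. This determines $z$, hence $\rho$ and $e_0$, and hence $V$ by~\eqref{e0}.

\emph{Existence.} Put $z=W^{-1}(\lambda)$ and define $\rho$ by~\eqref{z}, so that $\lambda-\rho=\phi(z)$ by~\eqref{bdry}. Let
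\[
V(x)=\frac1r\sum_{j=1}^{x}\big[Cj+\phi(z)-\phi(z-j)\big].
\]
Then $V(0)=0$, and $V\ge0$ because $\phi$ is non-decreasing. For every $x\in S$, \eqref{e0} gives $e_0(x)=\phi(z-x)$. Now \eqref{key} and~\eqref{rec} give
\[
r\,e_1(x)=pC(x-z)+pC(z-x)^+=pC(x-z)^+.
\]
Both excesses are non-negative. The first vanishes for $x\ge z$ and the second for $x\le z$, so~\eqref{dp} holds.
\end{proof}

The main theorem of~\cite{SBK} follows at once.

\begin{theorem}\label{thm}
For all $p,r_1,\ldots,r_K\in(0,1)$ and $C_1,\ldots,C_K>0$, the association problem of Section~\ref{sec:model} is Whittle indexable. The Whittle index of mBS $i$ in state $x$ is $W(x)$, as given by~\eqref{W} with $r=r_i$ and $C=C_i$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:threshold} and~\ref{lem:solve}, rejecting is optimal in state $x$ exactly when $x\ge W^{-1}(\lambda)$. That is,
\[
\D(\lambda)=\{x\in S:\ W(x)\ge\lambda\}.
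\]
This set equals $S$ for $\lambda\le W(0)$ and decreases as $\lambda$ grows. Each state $x$ leaves it once $\lambda>W(x)$, so it decreases to $\emptyset$ as $\lambda\to\infty$. By the same lemmas, admitting is optimal exactly when $W(x)\le\lambda$. Hence $W(x)$ is the only tax at which both actions are optimal in state $x$.
\end{proof}

\begin{remark}
In~\cite{SBK}, the solution of~\eqref{dp} is introduced as a vanishing discount limit. We check that this limit is the solution found above; the preceding proofs do not use this fact. Let $V^\beta$ be the optimal $\beta$-discounted cost, and put $\bar V^\beta=V^\beta-V^\beta(0)$ and $\rho^\beta=(1-\beta)V^\beta(0)$. The standard discounted optimality equation~\cite[Ch.~4]{Sennott} states that
\begin{align*}
\rho^\beta+\bar V^\beta(x)=\min_u\big[&Cx+(1-u)\lambda\\
&+\beta\,\Ex\,\bar V^\beta\big((x+u\zeta-\gamma)^+\big)\big].
\end{align*}
A queue that starts empty and copies the actions of a queue started at $x$ is never the longer of the two, so $\bar V^\beta\ge0$. Every slot costs at least $-|\lambda|$, and an empty queue that always rejects pays $\lambda$ per slot, so $|\rho^\beta|\le|\lambda|$. Taking $u=0$ above then gives
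\[
r\big[\bar V^\beta(x)-\bar V^\beta(x-1)\big]\le Cx+2|\lambda|,\qquad x\ge1.
\]
Thus each coordinate of $(\bar V^\beta,\rho^\beta)$ is bounded uniformly in $\beta$. Every pointwise limit point as $\beta\uparrow1$ satisfies~\eqref{dp} with $V\ge V(0)=0$. By Lemma~\ref{lem:solve}, $(\bar V^\beta,\rho^\beta)$ converges to our solution.
\end{remark}

\section{Computation of Whittle Index}\label{sec:compute}
In~\cite{SBK}, the index is approximated by an iteration that solves a linear system at each step, followed by interpolation between states. Starting instead from $\phi(0)=0$, equations \eqref{rec} and~\eqref{W} give $W(0),W(1),\ldots$ exactly, with a fixed number of arithmetic operations per state.

There is also a closed form. With $\theta=a/b$, we have $W(0)=aC/r$ and, for integers $x\ge1$,
\[
W(x)-W(x-1)=\frac{pC}{r}\Big(1+\frac pb\sum_{k=0}^{x-1}\theta^k\Big).
\]
Summing these increments and using $1-\theta=(r-p)/b$, we get
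\[
W(x)=C\left[\frac ar+\frac{p\,x}{r-p}-\frac{p^2a\,(1-\theta^x)}{r\,(r-p)^2}\right]
\]
if $p\ne r$, and
\[
W(x)=C\left[1-p+x+\frac{x(x+1)}{2(1-p)}\right]
\]
if $p=r$.

\section{Conclusions}\label{sec:concl}
We have derived the Whittle indexability of the association model of~\cite{SBK} from the single identity~\eqref{key}. The same argument identifies the optimal actions of an isolated mBS in every state and gives the index explicitly, with no stability assumption. It relies on the queue moving by at most one step per slot, with probabilities that do not depend on its length. We therefore make no claim about the models of~\cite{BP,NKB}, in which several departures can occur in one slot.

\end{document}
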